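\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Coverage Depth of Hamming Codes: \\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In DNA data storage, the coverage depth problem asks how many random reads are needed, on average, to recover the stored data. For uniform and error-free reads, Bertuzzo, Ravagnani, and Yaakobi found a closed formula for this number for all $q$-ary Hamming codes. This paper gives a short, self-contained proof of their theorem. We list the strands in reverse order of first appearance, and each term of the formula becomes a mean waiting time multiplied by a product of conditional probabilities. No enumeration of information sets and no duality identity are needed. The product form also gives the leading term of the gap to the MDS bound in two asymptotic regimes.
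\end{abstract}

\section{Introduction}
DNA is a dense and long-lived medium for archiving data, but reading it is expensive. The data is encoded into $n$ \emph{strands}, many copies of which are kept together in a container. A sequencer cannot choose which strand to read next: every \emph{read} returns a random one, possibly one that has been seen already. The cost of retrieval is thus governed by the number of reads that precede successful decoding.

Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{cover} formulated this question as the \emph{coverage depth problem} and showed that, for uniform and error-free reads, MDS codes are optimal. Over small fields, such codes may not exist. In that setting, Bertuzzo, Ravagnani, and Yaakobi~\cite{BRY} computed the expected number of reads for simplex codes and for Hamming codes. The simplex case is a one-paragraph coupon collector argument. The Hamming case, \cite[Theorem~4]{BRY}, is the result for which the machinery of that paper is built, and it is our subject.

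The proof in~\cite{BRY}, which is retained in the extended version~\cite{BRYext}, has three parts. The expectation is first written in terms of the numbers of information sets, by a formula whose proof is referred to~\cite[Lemma~1]{GBRY}. These numbers are then transferred to the dual code, using~\cite[Theorem~24]{Rav}, and are finally computed. Later work has revisited the first two parts. Cao and Kiah~\cite{CK} derive the formula from generating functions, and Gross \emph{et al.}~\cite{GGBYR} give an elementary version of the transfer on their way to showing that Hamming codes are optimal.

In this work we prove the theorem directly from the definition of the code, by looking at the strands that arrive \emph{last}. The tools are classical, and our contribution is the short route through them. We split the reads into the usual stages of the coupon collector's problem~\cite{Feller}, as is done for MDS codes in~\cite{cover} and for more general stopping rules in~\cite{WJWL}. We also use the standard parity-check criterion for correcting erasures, with the same justification as in~\cite[Lemma~VI.2]{GGBYR}. Both are proved where they are needed.

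Section~\ref{sec:problem} fixes the model and the notation. Section~\ref{sec:hamming} contains the entire proof. In Section~\ref{sec:duality} we compare it with the earlier arguments, and in Section~\ref{sec:asymptotic} we use the resulting form of the formula to sharpen two estimates of~\cite{BRY}.

\section{Problem Statement} \label{sec:problem}
Throughout, $\F_q$ is a finite field, $1 \le k<n$, and $H_m=1+\frac12+\dots+\frac1m$. We let $\mC \subseteq \F_q^n$ be a linear code with generator matrix $G \in \F_q^{k\times n}$ of rank $k$. Each encoded strand is represented by a column of $G$, and reads are assumed to be uniform and error-free.

\begin{problem}[see~\cite{cover,BRY}] \label{prob}
Indices are drawn independently and uniformly from $\{1,\dots,n\}$ until the corresponding columns of $G$ have rank $k$. Determine the expected number of draws, denoted by $\E[\mC]$.
\end{problem}

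The answer does not depend on the choice of $G$, as~\eqref{eq:stages} below shows. We write
\[
n_i=\frac{q^i-1}{q-1}
\]
for the number of one-dimensional subspaces of an $i$-dimensional space over $\F_q$.

\begin{definition}
Let $r\ge 2$ and $n=n_r$. Choose non-zero vectors $h_1,\dots,h_n$, one in each one-dimensional subspace of $\F_q^r$. The $q$-ary \textbf{Hamming code} of redundancy $r$ is
\begin{equation} \label{eq:code}
\mC=\{x\in\F_q^n \, : \, x_1h_1+\dots+x_nh_n=0\}.
\end{equation}
Its dimension is $k=n-r$.
\end{definition}

\section{Performance of the Hamming Code} \label{sec:hamming}
We state the solution of Problem~\ref{prob} for Hamming codes in two forms. The first is the one that the proof produces, and the second is the one given in~\cite{BRY}.

\begin{theorem}[{see \cite[Theorem~4]{BRY}}] \label{thm:main}
For every prime power $q$ and every $r\ge2$, the $q$-ary Hamming code $\mC$ of redundancy $r$ and length $n=n_r$ satisfies
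\begin{align}
\E[\mC] &= nH_n-\sum_{\ell=1}^{r}\frac{n}{\ell}\prod_{i=0}^{\ell-1}\frac{n-n_i}{n-i} \label{eq:product}\\
&= nH_n-\sum_{\ell=1}^{r}\frac{1}{\binom{n-1}{n-\ell}}\,\frac{\prod_{i=0}^{\ell-1}\frac{q^r-q^i}{q-1}}{\ell!}. \label{eq:original}
\end{align}
\end{theorem}

\begin{proof}
Keep drawing until all indices have appeared, and list them in reverse order of first appearance: $j_1$ is the last to appear, $j_2$ the one before it, and so on. By symmetry, $(j_1,\dots,j_n)$ is a uniformly random permutation. Let \emph{stage} $\ell$ consist of the draws made when the set of missing indices is $U_\ell=\{j_1,\dots,j_\ell\}$. Whatever happened before this stage, each of its draws ends it with probability $\ell/n$, so its conditional mean length is $n/\ell$.

When stage $\ell$ begins, the drawn columns have rank less than $k$ exactly if some non-zero codeword $uG$ vanishes outside $U_\ell$. By~\eqref{eq:code}, this says that $h_{j_1},\dots,h_{j_\ell}$ are linearly dependent. In that case all draws of the stage are needed, and otherwise none is. Which case occurs depends only on the set $U_\ell$, and this set is known when the stage begins. Hence
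\begin{equation} \label{eq:stages}
\E[\mC]=\sum_{\ell=1}^{n}\frac{n}{\ell}\,(1-p_\ell),
\end{equation}
where $p_\ell$ is the probability that $h_{j_1},\dots,h_{j_\ell}$ are linearly independent.

Clearly $p_\ell=0$ for $\ell>r$. For $\ell\le r$, reveal $j_1,j_2,\dots$ one at a time. If $h_{j_1},\dots,h_{j_i}$ are linearly independent, their span contains exactly $n_i$ of the vectors $h_1,\dots,h_n$. So $n-n_i$ of the $n-i$ equally likely values of $j_{i+1}$ preserve independence, and
\begin{equation} \label{eq:p}
p_\ell=\prod_{i=0}^{\ell-1}\frac{n-n_i}{n-i}.
\end{equation}
This proves~\eqref{eq:product}. It agrees with~\eqref{eq:original} term by term, because $n-n_i=\frac{q^r-q^i}{q-1}$ and $\frac{\ell}{n}\prod_{i=0}^{\ell-1}(n-i)=\ell!\binom{n-1}{n-\ell}$.
\end{proof}

\begin{example}
Let $\mC$ be the $[7,4]_2$ Hamming code. Stages $7,6,5,4$ are always needed, and stages $2,1$ never are. Stage $3$ is needed when $h_{j_3}=h_{j_1}+h_{j_2}$, which holds for one of the five possible values of $j_3$. Therefore
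\[
\E[\mC]=\frac77+\frac76+\frac75+\frac74+\frac15\cdot\frac73=\frac{347}{60}.
\]
\end{example}

\section{A Comparison with the Duality Approach} \label{sec:duality}
The proofs in~\cite{BRY,BRYext} start from the identity
\begin{equation} \label{eq:alpha}
\E[\mC]=nH_n-\sum_{s=k}^{n-1}\frac{\alpha(\mC,s)}{\binom{n-1}{s}},
\end{equation}
where $\alpha(\mC,s)$ is the number of $s$-sets of indices whose columns in $G$ have rank $k$. This identity carries all the probability in the argument, and it is used without proof in~\cite{BRY,BRYext,GGBYR}, each time with a reference to~\cite{GBRY}. The derivation in~\cite[Section~III]{CK} encodes the tail probabilities of the number of draws in an exponential generating function, applies the Laplace--Borel transform, and evaluates a beta integral. After~\eqref{eq:alpha}, one still has to convert $\alpha(\mC,s)$ into a count for the dual code, by~\cite[Lemma~1]{BRY} or~\cite[Lemma~VI.2]{GGBYR}, and then carry out that count.

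The proof of Theorem~\ref{thm:main} never considers the state after a prescribed number of draws, so the mean of a geometric random variable is its only analytic input. Since $U_1\subset U_2\subset\cdots$ grow by one uniformly random index at a time, it also has no need to count subsets. Binomial coefficients enter only in the last line, to match the notation of~\cite{BRY}.

\begin{remark}
The general formula~\eqref{eq:alpha} is a by-product. The first two paragraphs of the proof apply to any linear code, with $h_1,\dots,h_n$ the columns of a parity-check matrix. The complement of $U_\ell$ is a uniformly random $(n-\ell)$-set, so $p_\ell=\alpha(\mC,n-\ell)/\binom{n}{\ell}$. Substituting this into~\eqref{eq:stages} gives~\eqref{eq:alpha}. Equally, $\binom{n}{\ell}p_\ell$ is the number of $\ell$-sets of indices whose parity-check columns are linearly independent, which gives the dual form~\cite[Corollary~4.6]{BRYext}.
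\end{remark}

\section{Asymptotic Estimates} \label{sec:asymptotic}
For any code of redundancy $r$, the terms of~\eqref{eq:stages} with $\ell>r$ add up to $n(H_n-H_r)$, the MDS lower bound of~\cite{cover}. The Hamming code therefore exceeds this bound by
\begin{equation} \label{eq:gap}
\Delta(q,r) \triangleq \E[\mC]-n(H_n-H_r)=\sum_{\ell=1}^{r}\frac{n}{\ell}\,(1-p_\ell).
\end{equation}
In~\cite[Propositions~4 and~6]{BRY}, this gap is bounded from above by $(H_r-\frac{r-1}{r})q^{r-2}+O(q^{r-3})$ for fixed $r$, and by a quantity of order $r2^r$ for $q=2$. As there is no cancellation in~\eqref{eq:gap}, we can determine the leading terms. Note that $\Delta(q,2)=0$.

\begin{proposition}
For fixed $r\ge3$ and $q\to\infty$,
\[
\Delta(q,r)=\frac{q^{r-2}}{r}+O(q^{r-3}).
\]
For fixed $q$ and $n=n_r$,
\[
\lim_{r\to\infty}\frac{r}{n}\,\Delta(q,r)=\sum_{m=0}^{\infty}\Big(1-\prod_{t>m}(1-q^{-t})\Big).
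\]
\end{proposition}

\begin{proof}
For $0\le i<r$, write the $i$-th factor in~\eqref{eq:p} as $1-\varepsilon_i$. Then
\[
0\le\varepsilon_i=\frac{n_i-i}{n-i}\le\frac{n_i}{n}\le q^{i-r},
\]
and for $1\le\ell\le r$ we get
\begin{equation} \label{eq:squeeze}
\varepsilon_{\ell-1}\le 1-p_\ell\le\sum_{i=0}^{\ell-1}\varepsilon_i\le\frac{q^{\ell-r}}{q-1}.
\end{equation}

Fix $r\ge3$. By~\eqref{eq:squeeze}, we have $1-p_\ell=O(q^{-2})$ for $\ell<r$, while
\[
1-p_r=\varepsilon_{r-1}+O(q^{-2})=q^{-1}+O(q^{-2}).
\]
Since $n=q^{r-1}+O(q^{r-2})$, the first claim follows from~\eqref{eq:gap}.

Now fix $q$ and put $\ell=r-m$ in~\eqref{eq:gap}, so that
\[
\frac rn\,\Delta(q,r)=\sum_{m=0}^{r-1}\frac{r}{r-m}\Big(1-\prod_{t=m+1}^{r}(1-\varepsilon_{r-t})\Big).
\]
For each $t$ we have $0\le\varepsilon_{r-t}\le q^{-t}$ and $\varepsilon_{r-t}\to q^{-t}$ as $r\to\infty$. Thus the $m$-th summand tends to $1-\prod_{t>m}(1-q^{-t})$. By~\eqref{eq:squeeze} and $r/(r-m)\le m+1$, it is at most $(m+1)q^{-m}$. Dominated convergence gives the second claim.
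\end{proof}

In particular, for binary Hamming codes the gap has order $2^r/r$.

\section{Conclusions and Future Work}
We gave a direct proof of the formula of Bertuzzo, Ravagnani, and Yaakobi for Hamming codes under uniform, error-free reads. It rests on the mean length of a stage, the uniformity of the order of arrival, and the number of one-dimensional subspaces of a vector space, and each of the three is visible in~\eqref{eq:product}.

When the strands are read with unequal probabilities, the order of arrival is no longer uniform, and the length of a stage depends on which strands are missing. It would be interesting to know whether a comparably simple expression exists in that case.

\end{document}
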